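\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.4in]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\tT}{\mathbf{T}}
\newcommand{\tP}{\mathbf{P}}
\newcommand{\tQ}{\mathbf{Q}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sIn}{\mathsf{in}}
\newcommand{\sOut}{\mathsf{out}}
\newcommand{\sTo}{\mathsf{to}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\bbd}{\underline{\mathrm{bd}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Limits of Down-sampling for Tensor Ring Recovery}
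\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The loop underlying a generic tensor ring of suitable dimensions can be recovered by down-sampling to four modes at a time. We show that genericity cannot be replaced by uniqueness of the loop. Fix a sufficiently large bond dimension $r$ and the physical dimension $r^2$. For some $c>0$ and every large order $d$, we construct a tensor ring with a unique loop, all of whose down-samplings to at most $cd$ modes have bond dimension at most $r$ along the same $2^{cd}$ or more loops. We also prove that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds the loop whenever it is unique, even without noise. For $r\geq r_0(\varepsilon)$, both results hold for tensors whose wrong loops all need bond dimension above $(3/2-\varepsilon)r$, even in the limit.
\end{abstract}

\maketitle

\section{Introduction}

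The tensor train (TT) \cite{oseledets} and tensor ring (TR) \cite{zhao} formats store a tensor of order $d$ in $d$ small cores, placed on a path or on a loop. The size of the cores depends on the order in which the modes are placed. When this order is not supplied by the application, it has to be inferred from the tensor, and in practice this is often done by local search \cite{li}.

Chen, Lu and Zhang \cite{clz} gave a recovery algorithm with a proof of correctness. It fixes all but four indices, determines the cyclic order of the remaining four from matricization ranks, and combines $O(d\log d)$ such tests. Under an assumption on the dimensions, it succeeds for all cores outside a set of measure zero. Some exceptions are unavoidable, since a tensor may fit several loops. One may hope that these are the only essential ones, that is, that a unique loop can always be found by keeping a few more modes or by spending polynomially more time.

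There is evidence for this hope. Draisma and Kuttler \cite{dk} proved that bounded border CP rank, and bounded matricization rank, can be tested on contractions to a bounded number of modes, for every tensor. In particular, a wrong path for a TT of bond dimension $r$ is always refuted on $O(r\log r)$ modes. The hardness results for ordering that we know of do not oppose it either. Bhargava, Dutta, Ghosh and Tengse \cite{bdgt} proved that optimal ordering is NP-hard for read-once oblivious algebraic branching programs, which are tensor trains in another language. Ramya and Shastri \cite{rs} extended this to approximation within any constant factor, and Truong, Skau and Chinomona \cite{tsc} proved hardness for the total TT storage. In all these reductions the bond dimension grows with the instance.

In this work we show that the hope fails for rings at a \emph{fixed} bond dimension. Let $0<\varepsilon<1/2$, let $r$ be a sufficiently large constant, and let the physical dimension be $r^2$, so that the dimension assumption of \cite{clz} holds. We consider tensors that have bond dimension at most $r$ along one loop and are not limits of rings of bond dimension $(3/2-\varepsilon)r$ along any other. Theorem~\ref{thm:local} gives such tensors for which $2^{\Omega(d)}$ loops pass every test on up to $\Omega(d)$ modes. Here a test may contract the other modes with arbitrary vectors and then decide exactly whether the result is a ring of bond dimension $r$. Corollary~\ref{cor:all} gives rings of arbitrarily large order with a wrong loop that becomes valid as soon as any one mode is contracted. Theorem~\ref{thm:hard} excludes polynomial-time recovery by any method, unless $\mathrm{NP}=\mathrm{RP}$. The factor $3/2-\varepsilon$ also gives a lower bound for recovery with an increased bond dimension, a problem raised in \cite[Section~2.3.3]{clz}. To our knowledge, these are the first such lower bounds for loop recovery with the bond and physical dimensions fixed. They are asymptotic in $d$, and their constants depend very badly on $r$.

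Section~\ref{sec:problem} fixes the notation and formulates the question. We build the examples in Section~\ref{sec:construction} and prove the results in Section~\ref{sec:analysis}, apart from one elementary lemma whose proof is in the appendix. Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem Statement}
\label{sec:problem}

We write $[n]=\{1,\dots,n\}$. The values of the index of a mode are called \emph{letters}, and a \emph{word} assigns a letter to each mode.

\subsection{Tensor rings}
A \emph{loop} is an ordering $\tau$ of the $d$ modes, taken up to rotation and reflection. An \emph{arc} is a set of consecutive modes. A representation of a tensor $\tT$ along $\tau$ is an identity
\begin{equation*}
\tT(x_1,\dots,x_d)=\tr\bigl(A_{\tau(1)}(x_{\tau(1)})\cdots A_{\tau(d)}(x_{\tau(d)})\bigr),
\end{equation*}
in which the \emph{slices} $A_{\tau(j)}(x)$ are $r_j\times r_{j+1}$ matrices and $r_{d+1}=r_1$. The slices of a mode form its core. For real $\tT$, let $\bd_\tau(\tT)$ be the least value of $\max_j r_j$ over real representations. Rings of a given bond dimension need not form a closed set \cite{lqy}, so we also use the border bond dimension \cite{clvw}. This is the least $\rho$ such that $\tT$ is a limit of tensors having complex representations along $\tau$ with $\max_j r_j\leq\rho$, and we denote it by $\bbd_\tau(\tT)$. Clearly $\bbd_\tau\leq\bd_\tau$. All our upper bounds are for $\bd_\tau$ and all our lower bounds hold for $\bbd_\tau$, except in Corollary~\ref{cor:all}.

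We use three standard facts. First, applying a linear map to each mode does not increase $\bbd_\tau$. Second, the matricization between an arc and its complement has rank at most $\bbd_\tau(\tT)^2$, because it factors through two bonds and rank bounds pass to limits. Third, let
\[
(\tP\boxtimes\tQ)\bigl((x_1,x_1'),\dots,(x_d,x_d')\bigr)=\tP(x_1,\dots,x_d)\,\tQ(x_1',\dots,x_d').
\]
Matricization ranks multiply under $\boxtimes$, and Kronecker products of slices of $\tP$ and $\tQ$ along the same loop represent $\tP\boxtimes\tQ$.

\subsection{Down-sampling}
A \emph{down-sampling} of $\tT$ to a nonempty set $J$ of modes is obtained by contracting each mode outside $J$ with a real vector. Fixing indices, as in \cite{clz}, is the case of coordinate vectors. A loop $\tau$ induces a loop on $J$, which we also call $\tau$. Each contracted core is a single matrix and can be absorbed into a neighbor on either side. Hence a representation of $\tT$ gives one of the down-sampling, in which the bond between two consecutive modes of $J$ has the \emph{smallest} of the dimensions of the original bonds between them.

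In particular, down-sampling does not increase $\bd_\tau$. A down-sampling $\tT'$ with $\bd_\tau(\tT')>r$ therefore refutes the loop $\tau$ at bond dimension $r$. The rank test of \cite{clz} finds refutations of this kind with $|J|=4$.

\subsection{Tasks and goals}
We restrict attention to tensors whose loop is unique in a strong sense.

\begin{definition}
Let $0<\varepsilon<1/2$. A loop $\tau$ is \emph{$(r,\varepsilon)$-isolated} for $\tT$ if $\bd_\tau(\tT)\leq r$ and $\bbd_{\tau'}(\tT)>(3/2-\varepsilon)r$ for every loop $\tau'\neq\tau$.
\end{definition}

If all physical dimensions are $r^2$, then after padding the slices with zeros such a tensor satisfies \cite[Assumption~4.1]{clz} with $R=r$. Our question is the following.

\begin{quote}
\emph{Let $r$ be fixed and let $\tT$ have an $(r,\varepsilon)$-isolated loop. How many modes must be kept in order to refute the other loops? Can the loop be found in time polynomial in $d$?}
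\end{quote}

Loops that are wrong by a very large margin are easy to refute. By \cite[Lemma~4.4 and the proof of Lemma~4.3]{dk}, a matricization of rank greater than $k$ still has rank greater than $k$ in some down-sampling to $O(k\log k)$ modes. The bond dimensions of a TT are matricization ranks \cite{oseledets}, which gives the statement on paths in the introduction. For the same reason, if $\bd_\tau(\tT)>r^2$, then some arc has rank greater than $r^2$, and $\tau$ is refuted on $O(r^2\log r)$ modes.

\section{Proposed Construction}
\label{sec:construction}

The data of the construction are an integer $N\geq3$ and invertible real $2\times2$ matrices $U_{i,\sigma}$, for $i\in[N]$ and $\sigma\in\{0,1\}$. We call $s\in\{0,1\}^N$ a \emph{solution} if
\begin{equation}\label{eq:solution}
U_{1,s_1}U_{2,s_2}\cdots U_{N,s_N}\ \text{ is a multiple of the identity.}
\end{equation}
We define loops $\tau_s$ and a tensor $\tT=\tP_t\boxtimes\tQ$. The factor $\tP_t$ has small bond dimension along $\tau_s$ only when $s$ is a solution, and the factor $\tQ$ excludes all other loops.

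\subsection{The modes and the candidate loops}
The modes are divided into blocks of three kinds.
\begin{itemize}
\item The \emph{sender} $\sS_i$, $i\in[N]$, has four modes $a_i,w_{i,0},w_{i,1},z_i$. We call $w_{i,0}$ and $w_{i,1}$ \emph{switches}.
\item The \emph{receiver} $\sR_j$, $j\in[N]$, is a sequence of $\ell$ modes, called a \emph{register}, followed by one mode $o_j$. We set $\sR_0=\sR_N$ and $o_0=o_N$.
\item The \emph{base} $\sB$ is one more register, of length $\ell'\geq\ell$.
\end{itemize}
Here $\ell\geq2$ is a constant chosen in Section~\ref{sec:parameters}. The loop $\tau_s$ visits the blocks in the order
\begin{equation}\label{eq:order}
\sS_1,\ \sS_2,\ \sR_1,\ \sS_3,\ \sR_2,\ \dots,\ \sS_N,\ \sR_{N-1},\ \sR_N,\ \sB,
\end{equation}
and visits $\sS_i$ in the order $a_i,\ w_{i,1-s_i},\ w_{i,s_i},\ z_i$. These $2^N$ loops are distinct. Note that $\sS_i$ precedes both $\sR_{i-1}$ and $\sR_i$ in \eqref{eq:order}.

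\subsection{The tensor that selects a solution}
Let $t$ be a positive integer. Every mode has a blank letter $*$, together with the letters that appear in the table below. For each choice of
\[
i\in[N],\quad \sigma,e\in\{0,1\},\quad p,q\in[2],\quad k\in[t],\quad g\in[4],\quad u\in[4t],\quad v\in[2t],
\]
consider the word that is blank except as follows:
\begin{equation}\label{eq:word}
\begin{array}{c|c|c|c|c|c}
a_i & w_{i,\sigma} & w_{i,1-\sigma} & \text{register of }\sR_{i-e} & o_{i-e} & \sB\\ \hline
(\sigma,p,k) & (k,g,e) & g & u,\dots,u & q & v,\dots,v
\end{array}
\end{equation}
The entry of $\tP_t$ at this word is $U_{i,\sigma}^{\,e}(q,p)$, where $U^0=I$ and $U^1=U$. All other entries of $\tP_t$ are zero.

The intuition is the following. In each nonzero entry, one sender communicates an index $p\in[2]$ to one of its two receivers. If the bond dimension is close to $4t$, the label $u$ fills the register of the receiver. So $p$ has to travel the other way round the ring, through the base, where $v$ leaves room for two dimensions. The closing bond is used in a similar way in tail-biting trellises \cite{cfv}. Receiver $j$ reads these two dimensions in some basis $H_j$, which is not determined by the entries. The bond between the switches of $\sS_i$ is small only if it can forget which receiver is addressed, and this requires $H_{i-1}$ to be proportional to $U_{i,s_i}H_i$. Any $N-1$ of these relations can be satisfied, while all $N$ together amount to \eqref{eq:solution}. Obstructions supported on a long cycle are familiar from rank-one matrix completion \cite{ktt}. The main difficulty here is to show that every representation, and every limit of representations, is subject to the obstruction.

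\subsection{The tensor that excludes the other loops}
A \emph{link} is either a sender, or a pair of consecutive modes of $\tau_s$ that is not contained in a sender. The links do not depend on $s$. Each switch lies in one link and each other mode in two.

Let $M$ be a positive integer. A letter of $\tQ$ at a mode assigns a label in $[M]$ to each link containing that mode. An entry of $\tQ$ is $1$ if, for every link, all its modes assign it the same label, and is $0$ otherwise. Each bond of $\tau_s$ lies in exactly one link and can carry its label. Thus $\tQ$ has a representation along every $\tau_s$ with bond dimensions $M$ and with slices whose entries are $0$ or $1$. A set of modes that cuts $m$ links gives a matricization of $\tQ$ of rank $M^m$, since each cut link contributes a factor of rank $M$.

\subsection{Choice of the parameters}
\label{sec:parameters}
Given $0<\varepsilon<1/2$, fix $t$ with $6t/(4t+15)>3/2-\varepsilon$, and put $M=\lfloor r/(4t+15)\rfloor$. There is $r_0(\varepsilon)$ such that for all $r\geq r_0(\varepsilon)$,
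\begin{equation}\label{eq:parameters}
(4t+15)M\leq r,\qquad (3/2-\varepsilon)r<6tM,\qquad (6tM)^2\leq M^3.
\end{equation}
With the function $\ell_0$ of Lemma~\ref{lem:compress} below, let
\[
\ell=\max\{2,\ \ell_0(6tM-1,2tM),\ \ell_0(6tM-1,4tM)\},\qquad L=2\ell+5.
\]
These constants depend only on $\varepsilon$ and $r$. For any $d\geq LN$ we take $\ell'=d-N(\ell+5)\geq\ell$, so that $\tT=\tP_t\boxtimes\tQ$ has order $d$. Each mode has at most $(8t+5)M^2\leq r^2$ letters. We pad with zeros to physical dimension $r^2$, which changes neither $\bd_\tau$ nor $\bbd_\tau$.

\section{Analysis of the Construction}
\label{sec:analysis}

We state the results in Section~\ref{sec:results}. Upper and lower bounds on the bond dimension are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and are combined in Section~\ref{sec:proofs}.

\subsection{Main results}
\label{sec:results}

The first theorem needs no complexity assumption.

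\begin{theorem}\label{thm:local}
Let $0<\varepsilon<1/2$ and $r\geq r_0(\varepsilon)$. There is $c=c(\varepsilon,r)>0$ such that, for all sufficiently large $d$, there exist a tensor $\tT\in(\bR^{r^2})^{\otimes d}$ with entries in $\{0,1\}$ and a set $\mathcal L$ of at least $2^{cd}$ loops with the following properties.
\begin{enumerate}
\item One loop in $\mathcal L$ is $(r,\varepsilon)$-isolated for $\tT$.
\item Every down-sampling $\tT'$ of $\tT$ to at most $cd$ modes satisfies $\bd_\tau(\tT')\leq r$ for all $\tau\in\mathcal L$.
\end{enumerate}
\end{theorem}

For a single wrong loop, and without the gap, it can happen that no mode may be dropped.

\begin{corollary}\label{cor:all}
For every sufficiently large $r$, there are tensors $\tT$ of physical dimension $r^2$ and arbitrarily large order, with loops $\tau$ and $\tau'$, such that $\bd_\tau(\tT)\leq r<\bd_{\tau'}(\tT)$, while contracting any one mode with any real vector gives a tensor $\tT'$ with $\bd_{\tau'}(\tT')\leq r$.
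\end{corollary}

In the second theorem the input is an explicit description from which any entry can be computed exactly in polynomial time. It therefore applies also to algorithms that query entries.

\begin{theorem}\label{thm:hard}
Fix $0<\varepsilon<1/2$ and $r\geq r_0(\varepsilon)$. Let $\tT\in(\bR^{r^2})^{\otimes d}$ be given by a representation along some loop, with bond dimensions at most $2r$ and with slice entries in $\{-1,0,1,2,3\}$.
\begin{enumerate}
\item It is NP-hard to distinguish $\min_\tau\bd_\tau(\tT)\leq r$ from $\min_\tau\bbd_\tau(\tT)>(3/2-\varepsilon)r$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm returns the $(r,\varepsilon)$-isolated loop with probability at least $2/3$ on every input that has one.
\end{enumerate}
\end{theorem}

All three statements follow from the next proposition.

\begin{proposition}\label{prop:main}
The tensor $\tT$ of Section~\ref{sec:parameters} has the following properties.
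\begin{itemize}
\item[(a)] If $s$ is a solution, then $\bd_{\tau_s}(\tT)\leq r$.
\item[(b)] If a down-sampling $\tT'$ contracts at least one of the $2N$ switches, then $\bd_{\tau_s}(\tT')\leq r$ for all $s\in\{0,1\}^N$.
\item[(c)] Along every $\tau_s$ there is an explicit representation of $\tT$ with bond dimensions at most $2r$, whose slice entries are $0$, $1$, or entries of the $U_{i,\sigma}$.
\item[(d)] If $\bbd_\tau(\tT)\leq(3/2-\varepsilon)r$, then $\tau=\tau_s$ for a solution $s$.
\end{itemize}
\end{proposition}

\subsection{Upper bounds on the bond dimension}
\label{sec:upper}

Fix $s$ and invertible real $2\times2$ matrices $H_1,\dots,H_N$, and set $H_0=H_N$. We call $\sS_i$ \emph{matched} if $U_{i,s_i}H_i=\theta_iH_{i-1}$ for some $\theta_i\in\bR$.

\begin{lemma}\label{lem:upper}
The tensor $\tP_t$ has a real representation along $\tau_s$ in which the bond between the two switches of an unmatched sender has dimension at most $8t+15$, and every other bond has dimension at most $4t+15$.
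\end{lemma}

\begin{proof}
We describe the slices by a weighted automaton, as in \cite{cb}. The indices of a bond are called states. A transition from one state to another, for a given mode and letter, specifies an entry of that slice, called its weight. Weights are $1$ unless stated, and entries not specified are $0$. An entry of the tensor is the total weight of the closed walks that read the corresponding word.

Every bond not internal to $\sB$ has the states $\sIn_\xi$ and $\sOut_\xi$, $\xi\in[2]$. For $j<N$, a state $\sTo_j$ is present from the bond entering $z_j$ to the bond entering $\sR_j$. The state $\sTo_N$ is present from the bond entering $z_1$ to the bond entering $\sR_N$. By \eqref{eq:order}, a bond has at most three states $\sTo_j$, and hence at most seven of the states listed so far. At a mode outside $\sB$, the blank letter sends each of these states to itself if it is present on both sides. The remaining states and transitions are as follows.
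\begin{enumerate}
\item At $a_i$, the letter $(\sigma,p,k)$ sends $\sIn_\xi$ to $(\sigma,k,e)$ with weight $(H_{i-e}^{-1}U_{i,\sigma}^{\,e})(\xi,p)$, for both $e=0$ and $e=1$.
\item For $\sigma\neq s_i$, the letter $(k,g,e)$ at the first switch sends $(\sigma,k,e)$ to $(g,e)$. The letter $g$ at the second switch sends $(g,e)$ to $\sTo_{i-e}$.
\item For $\sigma=s_i$, the letter $g$ at the first switch sends $(\sigma,k,e)$ to $(k,g,e)$. The letter $(k,g,e)$ at the second switch sends $(k,g,e)$ to $\sTo_{i-e}$.
\item In the register of $\sR_j$, the letter $u$ sends $\sTo_j$ to $(u)$ at the first mode and $(u)$ to $(u)$ at the others. At $o_j$, the letter $q$ sends every $(u)$ to $\sOut_\xi$ with weight $H_j(q,\xi)$.
\item In $\sB$, the letter $v$ sends $\sOut_\xi$ to $(v,\xi)$ at the first mode, $(v,\xi)$ to $\sIn_\xi$ at the last, and $(v,\xi)$ to itself at the others.
\end{enumerate}
A closed walk leaves $\sB$ in a state $\sIn_\xi$ and returns in $\sOut_\xi$. It therefore reads a word of the form \eqref{eq:word}, and the total weight of that word is
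\[
\sum_{\xi=1}^2H_{i-e}(q,\xi)\,(H_{i-e}^{-1}U_{i,\sigma}^{\,e})(\xi,p)=U_{i,\sigma}^{\,e}(q,p).
\]
So the slices represent $\tP_t$. A bond between two switches has at most $7+8+8t$ states, and any other bond has at most $7+4t$.

If $\sS_i$ is matched, then $H_{i-1}^{-1}U_{i,s_i}=\theta_iH_i^{-1}$. For $\sigma=s_i$, the weights in (1) with $e=1$ are then $\theta_i$ times those with $e=0$. Delete the states $(s_i,k,1)$ before the first switch and $(k,g,1)$ after it, and let the letter $(k,g,e)$ at the second switch send $(k,g,0)$ to $\sTo_{i-e}$ with weight $\theta_i^{\,e}$. The tensor is unchanged, and at most $7+8+4t$ states remain between the switches.
\end{proof}

\subsection{Lower bounds on the border bond dimension}
\label{sec:lower}

We need to show that a register with $h$ labels divides the available bond dimension by $h$. This is not a matricization bound, and it needs long registers: on a ring with a fixed number of modes, a diagonal tensor with $h$ labels has border bond dimension $O(\sqrt h)$ \cite{vc,cgz}. Also, the slices of a convergent sequence of rings may diverge, so we can only take linear combinations whose coefficients are bounded independently of the slices.

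The next lemma provides such combinations. It resembles Tverberg's theorem \cite{tverberg}, with consecutive parts and with bounded coefficients in place of nonnegative ones. Its proof is in Appendix~\ref{sec:deferred}. For sets of integers, $I<I'$ means $\max I<\min I'$.

\begin{lemma}\label{lem:common}
For all positive integers $D$ and $m$ there are $\ell_1(D,m)$ and $C_1(D,m)$ with the following property. For any $Z_1,\dots,Z_{\ell_1}\in\bC^D$, there are sets $I_1<\dots<I_m$ in $[\ell_1]$, a point $Z\in\bC^D$, and complex numbers $\lambda_j$ with $|\lambda_j|\leq C_1$, such that
\[
\sum_{j\in I_a}\lambda_j=1\quad\text{and}\quad\sum_{j\in I_a}\lambda_jZ_j=Z,\qquad 1\leq a\leq m.
\]
\end{lemma}

\begin{lemma}\label{lem:compress}
For all positive integers $\rho$ and $h$ there are $\ell_0(\rho,h)$ and $C(\rho,h)$ with the following property. Let $\ell\geq\ell_0$, and let $A_j(u)\in\bC^{\rho\times\rho}$ be arbitrary, for $j\in[\ell]$ and $u\in[h]$. Then there is $\gamma:[h]^\ell\to\bC$ with $|\gamma|\leq C$ and $\sum_{u=1}^h\gamma(u,\dots,u)=1$, such that
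\[
X=\sum_{x\in[h]^\ell}\gamma(x)\,A_1(x_1)\cdots A_\ell(x_\ell)
\]
has rank at most $\rho/h$.
\end{lemma}

\begin{proof}
Put $G_j=\sum_uA_j(u)$ and $Y_j=\sum_u uA_j(u)$. We may assume that every $G_j$ is invertible. The general case then follows by perturbation, since $\gamma$ ranges over a compact set and the rank bound passes to limits.

Let $\Phi_j=G_1\cdots G_j$, $\Phi_0=I$, and $Z_j=\Phi_{j-1}Y_j\Phi_j^{-1}$. For $j_1<\dots<j_m$, the matrix $Z_{j_1}\cdots Z_{j_m}\Phi_\ell$ is the product $G_1\cdots G_\ell$ with $G_j$ replaced by $Y_j$ at $j=j_1,\dots,j_m$. That is,
\begin{equation}\label{eq:telescope}
Z_{j_1}\cdots Z_{j_m}\Phi_\ell=\sum_{x\in[h]^\ell}x_{j_1}\cdots x_{j_m}\,A_1(x_1)\cdots A_\ell(x_\ell).
\end{equation}
Set $\ell_0=\ell_1(\rho^2,\rho+h)$ and apply Lemma~\ref{lem:common} to $Z_1,\dots,Z_{\ell_0}$. For $0\leq m\leq\rho+h$, expand the $a$-th factor of $Z^m$ over $I_a$. Since $I_1<I_2<\cdots$, we can apply \eqref{eq:telescope} to each term, and obtain
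\begin{equation}\label{eq:powers}
Z^m\Phi_\ell=\sum_x\gamma_m(x)\,A_1(x_1)\cdots A_\ell(x_\ell),\qquad
\gamma_m(x)=\prod_{a=1}^m\sum_{j\in I_a}\lambda_jx_j.
\end{equation}
The functions $\gamma_m$ are bounded in terms of $\rho$ and $h$, and $\gamma_m(u,\dots,u)=u^m$.

The open discs of radius $1/2$ centered at $1,\dots,h$ are disjoint. One of them, centered at $u_0$ say, contains at most $\rho/h$ eigenvalues of $Z$, counted with algebraic multiplicity. Let $\zeta$ run over the remaining eigenvalues, with multiplicity, and define
\[
f(z)=\prod_\zeta\Bigl(1+\frac{z-u_0}{u_0-\zeta}\Bigr)\prod_{u\in[h]\setminus\{u_0\}}\frac{z-u}{u_0-u}=\sum_{m<\rho+h}f_mz^m.
\]
As $|u_0-\zeta|\geq1/2$, the coefficients $f_m$ are bounded in terms of $\rho$ and $h$. Take $\gamma=\sum_mf_m\gamma_m$. Then $\gamma(u,\dots,u)=f(u)=\delta_{u,u_0}$, and $X=f(Z)\Phi_\ell$ by \eqref{eq:powers}. The matrix $f(Z)$ vanishes on the generalized eigenspace of every $\zeta$, so its rank is at most $\rho/h$.
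\end{proof}

We can now extract the bases $H_j$ from an arbitrary approximating sequence.

\begin{lemma}\label{lem:lower}
Let $t$ be any positive integer, and suppose that all registers have length at least $\max\{\ell_0(6t-1,2t),\ell_0(6t-1,4t)\}$. If $\bbd_{\tau_s}(\tP_t)<6t$, then $s$ is a solution.
\end{lemma}

\begin{proof}
Put $\rho=6t-1$. Take a sequence of tensors converging to $\tP_t$, each represented along $\tau_s$ by complex $\rho\times\rho$ slices $A_\mu(x)$. We suppress the index of the sequence, and all limits are taken along it.

Apply Lemma~\ref{lem:compress} to the nonblank slices of each register. For $\sR_j$ we have $h=4t$, so the resulting matrix has rank at most $1$. Write it as $X_j=\alpha_j\beta_j$, with a column $\alpha_j$ and a row $\beta_j$. For $\sB$ we have $h=2t$, so the rank is at most $2$. Write this matrix as $X_{\sB}=EF$, with $E\in\bC^{\rho\times2}$ and $F\in\bC^{2\times\rho}$.

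For two blocks, let $\Pi(\cdot,\cdot)$ be the product of the blank slices of the modes strictly between them, going forward around \eqref{eq:order} from the first block to the second. Define
\begin{align*}
H_j(q,:)&=\beta_j\,A_{o_j}(q)\,\Pi(\sR_j,\sB)\,E&&\in\bC^{1\times2},\\
\Lambda_i(p,k,g)&=F\,\Pi(\sB,\sS_i)\,A_{a_i}(s_i,p,k)\,A_{w_{i,1-s_i}}(g)&&\in\bC^{2\times\rho},\\
\Gamma_i(k,g,e)&=A_{w_{i,s_i}}(k,g,e)\,A_{z_i}(*)\,\Pi(\sS_i,\sR_{i-e})\,\alpha_{i-e}&&\in\bC^{\rho\times1},
\end{align*}
where the receiver index $0$ again stands for $N$. We claim that
\begin{equation}\label{eq:limit}
H_{i-e}(q,:)\,\Lambda_i(p,k,g)\,\Gamma_i(k',g',e)\longrightarrow\delta_{k,k'}\,\delta_{g,g'}\,U_{i,s_i}^{\,e}(q,p).
\end{equation}
Indeed, the left side is the trace of a product of slices around the ring, with $X_{i-e}$ and $X_{\sB}$ in place of two registers. It is thus a linear combination of entries of the approximating tensor, with coefficients $\gamma(x)\gamma'(x')$ from Lemma~\ref{lem:compress}, where $x$ and $x'$ are the words on these registers. The coefficients are bounded along the sequence. So the left side differs by $o(1)$ from the same combination of entries of $\tP_t$. Those entries vanish unless $x$ and $x'$ are both constant, in which case they equal the right side of \eqref{eq:limit}. The coefficients of the constant words sum to $1$, which proves the claim.

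Taking $e=0$, $k=k'$ and $g=g'$ in \eqref{eq:limit} shows that $H_i$ times some $2\times2$ matrix tends to $I$. Hence every $H_i$ is eventually invertible. Let $K_i=H_{i-1}H_i^{-1}$ and $\kappa_i=\|K_i\|$. After passing to a subsequence, $K_i/\kappa_i\to V_i\neq0$ for all $i$.

Fix $i$, and consider the matrix with rows $(k,g,q,p)$, columns $(k',g',e)$, and entries
\[
\bigl(H_{i-1}(q,:)\,\Lambda_i(p,k,g)\bigr)\bigl(\kappa_i^{\,e-1}\,\Gamma_i(k',g',e)\bigr).
\]
It factors through $\bC^\rho$, so its rank is at most $\rho$. By \eqref{eq:limit}, its entries with $e=1$ tend to $\delta_{k,k'}\delta_{g,g'}U_{i,s_i}(q,p)$. For $e=0$, write $\kappa_i^{-1}H_{i-1}=(K_i/\kappa_i)H_i$. Then \eqref{eq:limit} shows that these entries tend to $\delta_{k,k'}\delta_{g,g'}V_i(q,p)$. The limit is therefore block diagonal, with $4t$ copies of the $4\times2$ matrix whose columns list the entries of $V_i$ and of $U_{i,s_i}$. Its rank is at most $\rho<8t$, so these two columns are linearly dependent. Thus $V_i$ is a nonzero multiple of $U_{i,s_i}$.

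Finally, $K_1\cdots K_N=H_0H_N^{-1}=I$. Hence $V_1\cdots V_N$ is a limit of multiples of $I$, and is itself a multiple of $I$. This gives \eqref{eq:solution}.
\end{proof}

It remains to take $\tQ$ into account.

\begin{lemma}\label{lem:skeleton}
Let $\tT=\tP_t\boxtimes\tQ$. If $\bbd_\tau(\tT)^2<M^3$, then $\tau=\tau_s$ for some $s$. Moreover, $\bbd_{\tau_s}(\tP_{tM})\leq\bbd_{\tau_s}(\tT)$ for all $s$, where $\tP_{tM}$ is built on the same modes as $\tP_t$.
\end{lemma}

\begin{proof}
Since $\tP_t\neq0$, a set of modes that cuts three or more links gives a matricization of $\tT$ of rank at least $M^3$. So every arc of $\tau$ cuts at most two links.

Call the modes other than switches \emph{fixed}. Each link contains exactly two fixed modes, and in this way the links form a cycle on the fixed modes. Let $\mu$ and $\mu'$ be consecutive among the fixed modes of $\tau$. If they did not share a link, the arc from $\mu$ to $\mu'$ would cut four links. Hence $\tau$ orders the fixed modes as this cycle does. Now suppose that a switch $w$ of $\sS_i$ lies between $\mu$ and $\mu'$, and that one of these, say $\mu$, is not in $\sS_i$. The arc from $\mu$ to $w$ cuts both links containing $\mu$, and also $\sS_i$, which is impossible. So both switches of $\sS_i$ lie between $a_i$ and $z_i$, and $\tau=\tau_s$ for some $s$.

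For the second statement, we obtain $\tP_{tM}$ from $\tT$ by a linear map on each mode. Identify $[mM]$ with $[m]\times[M]$ for $m=t,2t,4t$. Call each sender and each register a \emph{group}. A letter of $\tT$ at a mode consists of a letter $x$ of $\tP_t$ and the labels of the links at that mode. We send the corresponding basis vector to zero unless
\begin{itemize}
\item those of the links that are not contained in a group have label $1$;
\item those contained in a group have a common label $m$; and
\item $m=1$, if $x$ is blank and the mode is the first of its group.
\end{itemize}
When these conditions hold, we send it to the basis vector of $x$, after replacing $k$, $u$ or $v$, if it occurs in $x$, by $(k,m)$, $(u,m)$ or $(v,m)$.

In a surviving term of $\tP_t\boxtimes\tQ$, each group carries a single label. This label is $1$ on blank groups. On the three nonblank groups of \eqref{eq:word} it is arbitrary, and is appended to $k$, $u$ and $v$, respectively. The image of $\tT$ is therefore $\tP_{tM}$.
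\end{proof}

\subsection{Proofs of the main results}
\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $s$ and $i_0\in[N]$. Set $H_{i_0-1}=I$, and define $H_{i-1}=U_{i,s_i}H_i$ for the $N-1$ indices $i=i_0-1,i_0-2,\dots,i_0+1$ modulo $N$. Then every sender other than $\sS_{i_0}$ is matched. By Lemma~\ref{lem:upper} and \eqref{eq:parameters}, $\tT$ has a representation along $\tau_s$ in which all bonds have dimension at most $r$, except possibly the one between the switches of $\sS_{i_0}$.

For $i_0=1$ we have $H_0=I$ and $H_1=U_{2,s_2}\cdots U_{N,s_N}$. If $s$ is a solution, then $\sS_1$ is matched too, which proves (a). For (b), choose $i_0$ so that a switch of $\sS_{i_0}$ is contracted. The other bond at that switch has dimension at most $r$, so the exceptional bond disappears under down-sampling. For (c), take all $H_j=I$ in transitions (1)--(5) and delete no states. The bond dimensions of $\tT$ are then at most $(8t+15)M\leq2r$.

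Under the hypothesis of (d), \eqref{eq:parameters} gives $\bbd_\tau(\tT)<6tM$ and $\bbd_\tau(\tT)^2<M^3$. By Lemma~\ref{lem:skeleton}, $\tau=\tau_s$ for some $s$, and $\bbd_{\tau_s}(\tP_{tM})<6tM$. By the choice of $\ell$, Lemma~\ref{lem:lower} applies with $tM$ in place of $t$. Hence $s$ is a solution.
\end{proof}

In the remaining proofs we write $W(y)=\bigl(\begin{smallmatrix}1&y\\0&1\end{smallmatrix}\bigr)$, so that $W(y)W(y')=W(y+y')$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $d\geq3L$, $N=\lfloor d/L\rfloor$ and $c=1/(2L)$, so that $N\geq cd$. Take $U_{i,\sigma}=W(\sigma)$ and $\mathcal L=\{\tau_s:s\in\{0,1\}^N\}$. The entries of $\tT$ are $0$ or $1$, and the only solution is $s=0$. By parts (a) and (d) of Proposition~\ref{prop:main}, $\tau_0$ is $(r,\varepsilon)$-isolated. A down-sampling to at most $cd<2N$ modes contracts a switch, so part (b) applies to it.
\end{proof}

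\begin{proof}[Proof of Corollary~\ref{cor:all}]
Apply Theorem~\ref{thm:local} with $\varepsilon=1/4$. Let $\tau$ be the isolated loop and let $\tau'\in\mathcal L\setminus\{\tau\}$. Among the down-samplings with $\bd_{\tau'}>r$, which include the tensor itself, choose one with the fewest modes. It has more than $cd$ modes and satisfies $\bd_\tau\leq r$. By minimality, contracting any further mode gives $\bd_{\tau'}\leq r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from Subset Sum. Let the positive integers $y_1,\dots,y_m$, with $m\geq2$, and the target $y$ be given in binary, and put $y_0=|2y-\sum_{a=1}^my_a|$. The subsets with sum $y$ are in bijection with the vectors $\eta\in\{\pm1\}^m$ such that $y_0+\sum_{a=1}^m\eta_ay_a=0$.

Let $\Delta=\diag(-1,1)$. Since $\Delta W(x)=W(-x)\Delta$, we have for $b\in\{0,1\}^{m+1}$
\begin{equation}\label{eq:subsetsum}
W(y_0)\Delta^{b_1}W(y_1)\Delta^{b_2}\cdots W(y_m)\Delta^{b_{m+1}}
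=W\Bigl(y_0+\sum_{a=1}^m\eta_ay_a\Bigr)\Delta^{b_1+\dots+b_{m+1}},
\end{equation}
where $\eta_a=(-1)^{b_1+\dots+b_a}$. This is a multiple of $I$ exactly when the argument of $W$ vanishes and $b_1+\dots+b_{m+1}$ is even. Such vectors $b$ are therefore in bijection with the subsets with sum $y$.

To keep the entries small, we write large integers as short matrix products, as is done for subset sum in Baumslag--Solitar groups \cite{mnu}. The identity
\[
\diag(2,1)\,W(x)\,\diag(1,2)=2W(2x)
\]
and the binary expansion of $y_a$ express a nonzero multiple of $W(y_a)$ as a product of $O(\log(y_a+2))$ matrices from $\{W(1),\diag(2,1),\diag(1,2)\}$. Substitute these products into the left side of \eqref{eq:subsetsum}, and create one sender for each factor, in order. A factor $\Delta^{b_a}$ gives the pair $(U_{i,0},U_{i,1})=(I,\Delta)$. Any other factor $G$ gives the pair $(G,\diag(3,1))$.

All these matrices are upper triangular. If a product uses $\diag(3,1)$, then its first diagonal entry is divisible by $3$ and its second is not. So no solution uses this matrix, and the solutions of \eqref{eq:solution} are in bijection with the subsets with sum $y$. Take $d=LN$. Since $L$ is a constant, the representation in Proposition~\ref{prop:main}(c) can be written down in polynomial time. Parts (a) and (d) now give statement (1).

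If exactly one subset has sum $y$, then $\tT$ has an $(r,\varepsilon)$-isolated loop, from which the subset can be read off. The standard reduction from satisfiability to Subset Sum preserves the number of solutions, when auxiliary variables are defined by equivalences and each clause has slack digits $1$ and $2$ and target digit $4$ \cite[Section~34.5.5]{clrs}. An algorithm as in (2) would thus find, in randomized polynomial time, the satisfying assignment of any formula that has exactly one. By the theorem of Valiant and Vazirani \cite{vv}, this implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\begin{remark}
At any positive tolerance, the obstruction of Theorem~\ref{thm:local} occurs on a set of cores of positive measure. The tensor $\tT$ has a Frobenius distance $\delta>0$ from the rings of bond dimension at most $(3/2-\varepsilon)r$ along wrong loops. For $0<\eta<\delta/2$, the cores of bond dimension $r$ along the correct loop whose tensor is within distance less than $\eta$ of $\tT$ form a nonempty open set. Each such tensor is at distance at least $\delta/2$ from those rings. Yet, for every $\tau\in\mathcal L$, each of its down-samplings to at most $cd$ modes by unit vectors is within $\eta$ of a ring of bond dimension $r$ along $\tau$.
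\end{remark}

\section{Conclusion and Discussions}
\label{sec:conclusion}

The exceptional set in the recovery theorem of \cite{clz} contains more than ambiguous tensors. For large fixed bond dimension, it contains rings whose loop is unique with a margin, for which a linear number of modes must be kept, and on which recovery is intractable unless $\mathrm{NP}=\mathrm{RP}$. For trains, a bounded number of modes always refutes a wrong path.

Three questions remain. First, the register length given by Lemma~\ref{lem:common} is a tower of exponentials of height $O(r^2)$, so our results say nothing about moderate orders. They also leave open small bond dimensions such as $r=2$. Second, a loop that no bounded down-sampling refutes at bond dimension $r$ can need bond dimension $(3/2-o(1))r$, and never needs more than $r^2$. We do not know the true growth rate. Third, our candidate loops differ by exchanges of adjacent modes, and we have not determined how hard it is to find a loop that is merely close to the correct one.

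\appendix

\section{Deferred Proof}
\label{sec:deferred}

\begin{proof}[Proof of Lemma~\ref{lem:common}]
First let $D=1$. We show by induction on $m$ that $\ell_1=C_1=2^m-1$ works, and that $Z$ can be taken to be one of the given points. For $m=1$, take $I_1=\{1\}$ and $\lambda_1=1$.

For $m\geq2$, choose $j$ that maximizes $|Z_{j+1}-Z_j|$. Removing $j$ and $j+1$ leaves $2^m-3$ indices, so there are $2^{m-1}-1$ consecutive indices on one side of this pair. The induction hypothesis, applied to them, gives $m-1$ sets and a common point $Z$, which is one of the given points. By the choice of $j$ and the triangle inequality,
\[
|Z-Z_j|\leq(2^m-2)\,|Z_{j+1}-Z_j|.
\]
Hence $Z=(1-\theta)Z_j+\theta Z_{j+1}$ for some $\theta\in\bC$ with $|\theta|\leq2^m-2$, where we take $\theta=0$ if all the points coincide. Add the set $\{j,j+1\}$, with coefficients $1-\theta$ and $\theta$. It lies entirely before or entirely after the other sets, which completes the induction on $m$.

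For $D\geq2$ we use induction on $D$. Put $m'=\ell_1(D-1,m)$ and $\ell_1(D,m)=2^{m'}-1$. Apply the case $D=1$ to the first coordinates. This gives sets $I_1'<\dots<I_{m'}'$ and affine combinations
\[
Z_b'=\sum_{j\in I_b'}\lambda_j'Z_j,\qquad b\in[m'],
\]
that all have the same first coordinate. Apply the case $D-1$ to the other coordinates of $Z_1',\dots,Z_{m'}'$, obtaining sets $I_1''<\dots<I_m''$ and coefficients $\lambda_b''$. Let $I_a=\bigcup_{b\in I_a''}I_b'$, and let $\lambda_j=\lambda_b''\lambda_j'$ for $b\in I_a''$ and $j\in I_b'$. Then $I_1<\dots<I_m$, the coefficients on each $I_a$ sum to $1$, and the resulting combinations agree in every coordinate. The coefficients are bounded by $C_1(1,m')\,C_1(D-1,m)$.
\end{proof}

\end{document}
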